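# Overcoming Heterogeneity and Dimensionality Together in Byzantine-Robust Learning via Splitting and Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust aggregation rule (AGR) for federated learning faces two obstacles: honest clients disagree, and their gradients are noisy in very many dimensions. Suppose that an $\varepsilon$ fraction of the clients is Byzantine, that honest expected gradients lie within $\kappa$ of their average, and that the noise consists of $p$ independent sub-vectors of norm at most $\rho$. With either obstacle alone, error nearly linear in $\varepsilon$ is attainable in polynomial time. We first show that the two together create a computational barrier. Given one gradient per client, a statistical query rule needs complexity $d^{\Omega(k)}$ to reach error of order $\varepsilon^{1-1/k}(\kappa+\rho)$ in dimension $d$. We then remove the barrier with Split-And-Shuffle (SAS). Given two batches of $B\ge 3\log(1/\varepsilon)$ gradients per client and $\tilde O(p/\varepsilon^2)+\mathrm{poly}(1/\varepsilon)$ clients, SAS runs in polynomial time and has error
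$$O\big(\varepsilon\kappa+\varepsilon\rho\log(1/\varepsilon)/\sqrt B\big).$$
The first term is optimal, the second is optimal up to the logarithm, and neither involves the dimension.

## 1. Introduction

In Federated Learning (FL), a server trains a model from gradients reported by clients, some of whom may be Byzantine. The server defends itself by replacing the average with a robust AGR. The error of that rule determines how close to a stationary point training can get.

Liu et al. (2023) attribute the failures of robust AGRs on non-IID data to two causes, gradient heterogeneity and the curse of dimensionality. They observe that existing rules cope with only one at a time. Their method, GAS, splits gradients into $p$ sub-vectors, scores the clients on each, and averages the best-scoring gradients. Their analysis treats the sub-vectors as independent. Its squared error bound has the desirable factor $\varepsilon^2$, but this multiplies the variance of the *whole* gradient however large $p$ is.

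Later work has not closed this gap. Distance-based rules have error linear in $\varepsilon$ but pay for the total noise. Spectral rules pay for the noise in one direction only, but have error proportional to $\sqrt\varepsilon$, even on the heterogeneity term. We ask whether an efficient rule can have both advantages.

Our contributions are as follows.

- **A barrier (Theorem 1).** With one gradient per client, no statistical query rule of polynomial complexity attains error $\varepsilon^{1-o(1)}(\kappa+\rho)$. This holds even when all noise coordinates are independent and bounded.
- **An algorithm (Theorem 2).** With logarithmically many gradients per client, SAS attains the optimal error, up to one logarithm on the noise term. Its running time is polynomial in all parameters, including $1/\varepsilon$. The noise laws are unknown and may differ between clients.
- **Convergence (Corollary 3).** Training with SAS approaches stationarity up to this error for every smooth loss.

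## 2. Related Works

**IID defenses.** Spectral filtering gives dimension-free error (Diakonikolas et al., 2016). The error is $O(\varepsilon)$ for spherical Gaussians with added outliers (Diakonikolas et al., 2018; 2023), and $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ in $\ell_2$ for binary product distributions (see Arulandu et al., 2025). These rates rely on knowing the form of the honest covariance, which heterogeneity destroys. Sum-of-squares methods give error $O_k(\varepsilon^{1-1/k})$ for all sub-Gaussian laws, using $d^{O(k)}$ samples (Hopkins & Li, 2018; Kothari et al., 2018; Diakonikolas et al., 2025). Filtering each sub-vector separately loses a factor $\sqrt p$ (Choudhary et al., 2024).

**Non-IID defenses.** Bucketing (Karimireddy et al., 2022) and resilient averaging (Farhadkhani et al., 2022) bound the error by the total variance or the diameter of the honest inputs. Allouah et al. (2025) use the top eigenvalue of their covariance instead. Qiao & Valiant (2018) and Pittas & Pensia (2025) allow perturbed honest data. They estimate the unperturbed quantity, so their error contains the perturbation size without a factor $\varepsilon$.

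**Techniques.** We borrow four ideas. Setting aside a few suspicious directions comes from Diakonikolas et al. (2018). Multiplying independent views to cancel noise is the multi-view method of moments (Anandkumar et al., 2012). Compressing tensor powers recursively is due to Liu & Li (2022), for mixture models. Hiding a signal behind matching low-order moments is the usual route to statistical query lower bounds (Kearns, 1998; Diakonikolas et al., 2017). The main new ingredient is Lemma 4, which makes recursive compression work on adversarial views.

## 3. Notations and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^t}=(\mathbb E\|X\|^t)^{1/t}$. Logarithms are natural, and $C$ denotes absolute constants. A partition of $[d]$ into $p$ blocks is fixed, and $x^{(q)}$ is the sub-vector of $x$ on block $q$.

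**Federated learning.** There are $n$ clients, and the honest ones form the set $\mathcal H$. The objective is $\mathcal L=|\mathcal H|^{-1}\sum_{i\in\mathcal H}\mathcal L_i$. At the current parameter $w$, let $\mu_i=\nabla\mathcal L_i(w)$ and $\mu=\nabla\mathcal L(w)$. Honest client $i$ draws i.i.d. stochastic gradients with mean $\mu_i$, independently of the other clients.

**Assumption 1 (Gradient Dissimilarity).** $\|\mu_i-\mu\|\le\kappa$ for all $i\in\mathcal H$.

**Assumption 2 (Independent Sub-vectors).** A stochastic gradient $g$ of client $i\in\mathcal H$ has independent sub-vectors, and $\|g^{(q)}-\mu_i^{(q)}\|\le\rho$ almost surely for every $q$.

Independence concerns only the noise. The means $\mu_i$ may be related across blocks in any way. Some tail condition is necessary, since bounded variance alone forces error proportional to $\sqrt\varepsilon$ even for $d=1$.

**Byzantine threat model.** The set $\mathcal B=[n]\setminus\mathcal H$ has size at most $\varepsilon n$. Its members see all honest gradients drawn so far and send arbitrary messages. The server knows $\varepsilon,\kappa,\rho$ and the partition.

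**Robust AGRs.** We use one existing rule, only to obtain a rough center.

**Fact 1 (Allouah et al., 2025).** For $f<n/2$, the polynomial-time rule CAF maps $x_1,\dots,x_n$ to a point $c$ such that, for every $S\subseteq[n]$ of size $n-f$,
$$\|c-\bar x_S\|^2\le\tfrac{6f}{n-f}\big(1+\tfrac f{n-2f}\big)^2\,\|\mathrm{Cov}_S\|.$$
Here $\bar x_S$ and $\mathrm{Cov}_S$ are the empirical mean and covariance on $S$.

## 4. The Challenge of Handling Both Obstacles

Suppose each client sends one gradient. If $\rho=0$, trimming by distance gives error $O(\varepsilon\kappa)$. If $\kappa=0$ and the coordinates are binary and independent, filtering gives $O(\varepsilon\sqrt{\log(1/\varepsilon)})$. With unlimited computation and enough clients, resilience (Steinhardt et al., 2018) gives $O(\varepsilon\kappa+\varepsilon\rho\sqrt{\log(1/\varepsilon)})$ in general.

A *statistical query (SQ) rule* accesses the law $D$ of a message through $Q$ adaptive queries $\phi:\mathbb R^d\to[-1,1]$. Each query is answered by a number within $\tau$ of $\mathbb E_D\phi$. This is the standard model for computational lower bounds in robust statistics.

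**Theorem 1.** *Let $k\ge1$ be an integer, $\varepsilon\le1/4$ and $d\ge\varepsilon^{-3}$. There is a family of instances in which each client is Byzantine with probability $\varepsilon$, and honest clients are drawn from a population satisfying Assumptions 1 and 2 with $p=d$ and $\kappa=\rho=2$, such that the following holds. For every randomized SQ rule with $Q/\tau\le d^{k/4}$, there are an instance and a valid oracle on which, with probability at least $1/4$, the rule misses the population's mean gradient by at least*
$$\tfrac15\,\varepsilon^{1-1/(3k)}.$$

The proof is in Appendix A. It follows that error $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$ requires SQ complexity $d^{\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$.

In the hard instances, heterogeneity cancels every low-order trace of the attack, and a single gradient does not separate heterogeneity from noise. Several gradients from the same client can separate them, provided the attacker cannot confine its attack to one of those gradients. Splitting lets the server enforce this.

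## 5. The Split-And-Shuffle Approach

Each client sends two messages, each containing $B$ stochastic gradients at $w$. The second batch is drawn after the first messages have been received. Set
$$R=\lceil1/\varepsilon\rceil,\qquad \theta=R^2,\qquad \eta=R^{-10},$$
and let $K$ be the least power of two with $K\ge\log R$. By discarding at most half of the gradients and padding with zero coordinates, we may assume that $K$ divides $B$ and that $d\ge R$.

The server divides everything by $\Delta=1000(\kappa+\rho K/\sqrt B)$, and multiplies its output by $\Delta$. The case $\Delta=0$ is trivial. In the new units,
$$\kappa\le10^{-3},\qquad 4\rho^2K/B\le b^2:=4\cdot10^{-6}/K. \tag{1}$$
If two gradients in one message differ by more than $2\rho$ on some block, the message is replaced by zeros. Honest messages are never affected.

**Splitting.** The first messages are used to split $\mathbb R^d$ into an easy part and a hard part. Let $\bar g_i$ be the average of the gradients $g_{i,1},\dots,g_{i,B}$ in the first message of client $i$. Let $D_i$ be the block-diagonal part of
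$$\tfrac1{B(B-1)}\textstyle\sum_s(g_{i,s}-\bar g_i)(g_{i,s}-\bar g_i)^\top .$$
Compute $c=\mathrm{CAF}(\bar g_1,\dots,\bar g_n)$ with $f=\lfloor\varepsilon n\rfloor$, and put $Z_i=(\bar g_i-c)(\bar g_i-c)^\top-D_i$. Find $\alpha\in[0,1]^n$ and $M\succeq0$ with
$$\textstyle\sum_i\alpha_i\ge(1-\varepsilon)n,\qquad \operatorname{tr}M\le1,\qquad \frac1n\sum_i\alpha_iZ_i\preceq M+\varepsilon I. \tag{2}$$
The hard part is spanned by the top $R$ orthonormal eigenvectors of $M$, which form $V\in\mathbb R^{d\times R}$.

The second messages are split into sub-vectors and shuffled. A *shuffle* $\pi$ permutes the $B$ sub-vectors of each block uniformly at random, independently across blocks. Reassemble the result into $B$ vectors, average these in $K$ consecutive groups of size $B/K$, and apply $x\mapsto V^\top(x-c)$. This gives $K$ *views* $y_i^1,\dots,y_i^K\in\mathbb R^R$ of client $i$. The server can draw as many shuffles as it needs.

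**Identification.** A product of $j$ views raises a Byzantine offset to the $j$-th power, while honest products remain moderate. We need $j$ of order $\log(1/\varepsilon)$, so we cannot afford all $R^j$ products.

A *probe* of order $j$ is a matrix $\Phi$ with $R^j$ columns and at most $R^2$ rows, which are orthonormal. For $Y=(y^1,\dots,y^j)$ and $Y'=(y^{j+1},\dots,y^{2j})$, define
$$\Phi(Y)=\Phi\,(y^1\otimes\dots\otimes y^j),\qquad \tilde\Phi(Y)=\Phi(Y)\,\mathbf 1\{\|\Phi(Y)\|\le\theta\},$$
$$s_i(\Phi)=\Pr_\pi\big(\|\Phi(Y_i)\|>\theta\big),\qquad T_{\mathcal I}(\Phi)=\frac1n\sum_{i\in\mathcal I}\mathbb E_\pi\,\tilde\Phi(Y_i)\tilde\Phi(Y_i')^\top .$$
The active set $\mathcal I$ is initially $[n]$. A *search* starts from $\Phi=I_R$ and repeats two steps.

1. **Test.** Estimate each score $s_i(\Phi)$, $i\in\mathcal I$, within $\eta/2$. Flag $i$ if its estimate is at least $\eta$. If at least $\eta n$ clients are flagged, delete them from $\mathcal I$ and end the search with *success*.
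2. **Move.** If this search has made $\log_2K$ merges, end it with failure. Otherwise a fair coin selects one of two moves.
   - *Merge.* Compute a symmetric $\hat T$ with $\|\hat T-T_{\mathcal I}(\Phi)\|\le\varepsilon/2$. Let the rows of $\Pi$ be its top $R$ orthonormal eigenvectors, or all of them if there are fewer. Replace $\Phi$ by $(\Pi\Phi)\otimes(\Pi\Phi)$, of order $2j$.
   - *Freeze.* Draw $\ell\in[j]$ uniformly and $\xi\sim N(0,I_R)$. Contract slot $\ell$ of every row with $\xi$. Replace the rows by an orthonormal basis of their span, giving order $j-1$. If $j=1$ or the span is zero, end with failure.

Searches are run until $\lceil\theta^{12}\log(8/(\eta\beta))\rceil$ consecutive ones fail, where $\beta$ is the allowed failure probability.

**Aggregation.** Let $\tilde y_i=y_i^1\mathbf 1\{\|y_i^1\|\le\theta\}$. Compute $\hat y$ within $\varepsilon$ of $\frac1n\sum_{i\in\mathcal I}\mathbb E_\pi\tilde y_i$, and output
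$$\hat g=c+(I-VV^\top)\,\tfrac1n\textstyle\sum_i\alpha_i(\bar g_i-c)+V\hat y .$$
Appendix B shows that all steps take polynomial time.

## 6. Theoretical Analysis

**Theorem 2.** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Suppose Assumptions 1 and 2 hold, $\varepsilon\le\varepsilon_0$, $\beta\le1/2$, $B\ge3\log(1/\varepsilon)$, and*
$$n\ge C\,\varepsilon^{-2}p\log^2(nd/\beta)+\varepsilon^{-70}\log(1/\beta). \tag{3}$$
*Then SAS runs in time $\mathrm{poly}(n,d,B)$. Under every Byzantine strategy, with probability at least $1-\beta$,*
$$\|\hat g-\mu\|\le e:=C\varepsilon\Big(\kappa+\frac{\rho\log(1/\varepsilon)}{\sqrt B}\Big).$$

**Corollary 3.** *Let $\mathcal L$ be $L$-smooth and nonnegative. Suppose the hypotheses of Theorem 2 hold at every $w$, with $\beta/T$ in place of $\beta$. Then, with probability at least $1-\beta$, the iterates $w^{t+1}=w^t-\hat g^t/L$ satisfy*
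$$\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L(w^t)\|^2\le\frac{2L\,\mathcal L(w^0)}T+e^2 .$$

Both are proved in Appendix C. If noise of total size $\sigma$ is spread evenly over the blocks, so that $\rho^2=\sigma^2/p$, then
$$e^2=O\Big(\varepsilon^2\Big(\kappa^2+\frac{\sigma^2\log^2(1/\varepsilon)}{pB}\Big)\Big).$$
Splitting thus divides the noise term by $p$.

**Optimality.** Take noiseless scalar gradients, with $f=\lfloor\varepsilon n\rfloor$ clients reporting $\kappa$ and the others reporting $0$. The honest mean can be either $0$ or $f\kappa/(n-f)$, so error $\Omega(\varepsilon\kappa)$ is unavoidable. Error $\Omega(\varepsilon\rho/\sqrt B)$ is unavoidable already for identical biased coins (Qiao & Valiant, 2018).

**Comparison.** The first three rows below apply earlier methods to the batch averages and omit logarithms and factors depending on $k$.

| Method | Error | Remark |
|---|---|---|
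| Optimal resilient averaging | $\varepsilon(\kappa+\rho\sqrt{p/B})$ | grows with the dimension |
| Spectral filtering, CAF | $\sqrt\varepsilon\,(\kappa+\rho/\sqrt B)$ | loses $\varepsilon^{-1/2}$ |
| Sum-of-squares | $\varepsilon^{1-1/k}(\kappa+\rho/\sqrt B)$ | $d^{O(k)}$ clients |
| SAS | $\varepsilon(\kappa+\rho\log(1/\varepsilon)/\sqrt B)$ | polynomial time |

Variance reduction does not explain the contrast between Theorems 1 and 2. Averaging $O(\log(1/\varepsilon))$ gradients gains only a logarithmic factor, whereas the gap is a power of $\varepsilon$.

## 7. Conclusion and Discussion

Heterogeneity and high-dimensional noise together make near-optimal aggregation of single gradients hard for SQ rules. A few gradients per client, split into sub-vectors and shuffled, make it possible in polynomial time.

**Discussion.** The result is theoretical: the constants and exponents are large, and we report no experiments. The algorithm needs a small Byzantine fraction, known bounds $\kappa$ and $\rho$, and exactly independent noise blocks. The lower bound covers SQ rules only. We do not know whether a constant number of gradients per client suffices.

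## Appendix A. Proof for Theorem 1

Let $\varepsilon'=\varepsilon/(1-\varepsilon)$ and $r=\lfloor(4\varepsilon)^{-2/(3k)}\rfloor$. Then $1\le r\le d^{1/4}$ and $d\ge64$. For $S\subseteq[d]$ of size $r$, define on $\{\pm1\}^S$
$$P_S(z)=2^{-r}\Big(1-\varepsilon'\sum_{A\subseteq S,\ 1\le|A|\le k}r^{|A|/2}\prod_{q\in A}z_q\Big).$$
The sum has absolute value at most $\sum_{j=1}^k r^{3j/2}/j!\le2r^{3k/2}\le1/\varepsilon'$. Hence $P_S$ is a probability distribution.

An honest client draws $z\sim P_S$. Its expected gradient $\mu_i$ equals $z/\sqrt r$ on $S$ and zero elsewhere, and its stochastic gradient has independent $\pm1$ coordinates with these means. Since $\|\mu_i\|=1$, both assumptions hold with $\kappa=\rho=2$. The population mean is $-\varepsilon'\mathbf 1_S$. A Byzantine client sends $+1$ on $S$ and uniform signs elsewhere.

Let $D_S$ be the law of a message. For nonempty $A$, the moment $\mathbb E_{D_S}\prod_{q\in A}x_q$ equals

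- $0$ if $A\not\subseteq S$;
- $-(1-\varepsilon)\varepsilon'+\varepsilon=0$ if $A\subseteq S$ and $|A|\le k$;
- $\varepsilon$ if $A\subseteq S$ and $|A|>k$.

Let $U$ be uniform on $\{\pm1\}^d$, and choose $S$ uniformly. For a query $\phi$, Parseval's identity gives $\sum_{|A|=j}|\hat\phi(A)|\le d^{j/2}$. Also $\Pr(A\subseteq S)\le(r/d)^{|A|}$. Therefore
$$\mathbb E_S\big|\mathbb E_{D_S}\phi-\mathbb E_U\phi\big|\le\varepsilon\sum_{j>k}(r/\sqrt d)^j\le\varepsilon d^{-k/4}.$$

The oracle answers $\mathbb E_U\phi$ whenever that answer is valid. Fix the rule's coins and consider the run in which every answer is $\mathbb E_U\phi$. Its output $\hat g$ does not depend on $S$. By Markov's inequality, the actual run differs from it with probability at most $\varepsilon Qd^{-k/4}/\tau\le1/4$.

If $\hat g$ is at distance less than $\varepsilon'\sqrt r/2$ from both $-\varepsilon'\mathbf 1_S$ and $-\varepsilon'\mathbf 1_{S'}$, then $|S\cap S'|>r/2$. For independent $S,S'$ this has probability at most $2r/d\le1/4$. So $\hat g$ is that close to $-\varepsilon'\mathbf 1_S$ with probability at most $1/2$.

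The actual error is thus at least $\varepsilon'\sqrt r/2\ge\varepsilon^{1-1/(3k)}/5$ with probability at least $1/4$. Averaging over the coins yields a fixed $S$ for which this holds. ∎

## Appendix B. Computation Cost of SAS

We count real arithmetic operations and eigendecompositions. Program (2) is a semidefinite program, and Lemma 2 shows that it is feasible with slack.

A probe of order $j\le K$ is stored as a binary tree with $j$ leaves. Each node $v$ holds a matrix $A_v$ with at most $R^2$ rows. Leaf $\ell$ outputs $A_vy^\ell$. An internal node applies $A_v$ to the tensor product of its children's outputs. There are at most $4^K$ shapes, each with at most $2KR^6$ parameters.

A merge absorbs $\Pi$ into the root and joins two copies of the tree. A freeze makes one leaf constant. The parent of that leaf then acts linearly on the sibling's output and is absorbed into the sibling. To orthonormalize, compute $\Phi\Phi^\top$ from the leaves upward, using $G_v=A_vA_v^\top$ at leaves and $G_v=A_v(G_{\rm left}\otimes G_{\rm right})A_v^\top$ elsewhere. Then whiten the root on the range of this matrix.

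A search makes $O(K\log K)$ moves. At most $1/\eta$ searches succeed, so the number of searches is $\mathrm{poly}(R)\log(1/\beta)$. Every estimate concerns the expectation over shuffles of a quantity bounded by $\theta^2$. By Hoeffding's inequality, $\mathrm{poly}(R)\log(n/\beta)$ shuffles per client and estimate make all estimates accurate with probability at least $1-\beta/4$. By (3), the total time is $\mathrm{poly}(n,d,B)$.

Below we analyze the run in which any inaccurate estimate is replaced by the exact value. It agrees with the actual run except with probability $\beta/4$.

## Appendix C. Error and Convergence Analysis

We work in the units of (1), with $\varepsilon_0$ sufficiently small. Besides symmetrization and contraction (Ledoux & Talagrand, 1991), we use two standard results.

**Fact 2 (Khintchine inequalities; see Ledoux & Talagrand, 1991; Tropp, 2015).** Let $\sigma_i$ be independent uniform signs and $t\ge\max(2,\log 2d)$. For vectors, $\|\sum_i\sigma_iv_i\|_{L^t}\le C\sqrt t\,(\sum_i\|v_i\|^2)^{1/2}$. For symmetric $d\times d$ matrices, $\|\sum_i\sigma_iA_i\|_{L^t}\le C\sqrt t\,\|\sum_iA_i^2\|^{1/2}$.

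**Fact 3 (Goldberg & Jerrum, 1995; van der Vaart & Wellner, 1996).** Consider $[-1,1]$-valued functions with $W$ real parameters, whose subgraphs are defined by a fixed Boolean combination of $O(1)$ polynomial inequalities of degree at most $D$. The subgraphs have VC dimension $O(W\log 2D)$. Consequently, for $n$ independent inputs, the expected uniform deviation of averages from their expectations is $O(\sqrt{W\log(2D)/n})$.

### C.1. The Effect of Shuffling

**Lemma 1.** *Fix $c$ and $V$.*

*(a) For any client and any fixed message, the views are exchangeable under $\pi$. If $\ell\ne\ell'$ and $u$ is determined by the other views, then*
$$\mathbb E_\pi\big[\langle u,y^\ell-y^{\ell'}\rangle^2\mid\text{other views}\big]\le b^2\|u\|^2 .$$

*(b) For an honest client and fixed $\pi$, the views are i.i.d. with mean $V^\top(\mu_i-c)$. Their noise is sub-Gaussian with variance proxy at most $b^2$.*

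*Proof.* (a) Permuting the $K$ groups preserves the law of $\pi$. Let $h=B/K$. In every block, pair the $h$ positions of group $\ell$ with those of group $\ell'$, and swap each pair according to an independent fair coin. This preserves the law of $\pi$ and leaves the other views unchanged. Before projection, the difference of the two group averages is $h^{-1}\sum_{q,s}\pm\delta_{q,s}$ with independent signs. Each $\delta_{q,s}$ is supported on block $q$ and has norm at most $2\rho$. The second moment along $Vu$ is therefore at most $(4\rho^2/h)\sum_q\|(Vu)^{(q)}\|^2\le b^2\|u\|^2$.

(b) All $Bp$ sub-vectors are independent, and they are identically distributed within each block. A fixed shuffle thus preserves their joint law. Hoeffding's lemma gives variance proxy $\rho^2/h\le b^2$. ∎

### C.2. The Error Outside the Hard Subspace

**Lemma 2.** *With probability at least $1-\beta/4$, we have $\|c-\mu\|\le1/4$, program (2) is feasible even with $\varepsilon I/2$ in place of $\varepsilon I$, and every solution of (2) gives $\|(I-VV^\top)(\hat g-\mu)\|\le6\varepsilon$.*

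*Proof.* Let $\zeta_i=\bar g_i-\mu$ and $M_0=\frac1n\sum_{\mathcal H}(\mu_i-\mu)(\mu_i-\mu)^\top$. Every client has $0\preceq D_i\preceq\frac{4\rho^2}{B-1}I\preceq10^{-5}I$. For honest clients, independence of the blocks gives $\mathbb ED_i=\mathrm{Cov}(\bar g_i)$. We first show that, with probability at least $1-\beta/4$,
$$\Big\|\frac1n\sum_{\mathcal H}\zeta_i\Big\|\le\frac\varepsilon4,\qquad \Big\|\frac1n\sum_{\mathcal H}(\zeta_i\zeta_i^\top-D_i)-M_0\Big\|\le\frac\varepsilon4,\qquad \sup_{\|v\|=1}\frac1n\sum_{\mathcal H}\big(\langle v,\zeta_i\rangle^2-1\big)_+\le\varepsilon. \tag{4}$$

Take $t=\log(12nd/\beta)$. Since $\rho^2/B\le1$, symmetrization and Fact 2 give $\|\zeta_i\|_{L^{2t}}\le C\sqrt{tp}$, and hence $\|\max_i\|\zeta_i\|^2\|_{L^t}\le Ctp$. They also bound the $L^t$ norm of the first expression in (4) by $C\sqrt{tp/n}$.

Put $X=\|\frac1n\sum_{\mathcal H}\sigma_i\zeta_i\zeta_i^\top\|_{L^t}$. Symmetrization gives $\|\frac1n\sum_{\mathcal H}\zeta_i\zeta_i^\top\|_{L^t}\le1+2X$. Fact 2 and Cauchy–Schwarz then give $X\le Ct\sqrt{p/n}\,(1+2X)^{1/2}$, so $X\le Ct\sqrt{p/n}$ by (3). The second expression in (4) has $L^t$ norm at most $2X+C\sqrt{t/n}$.

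For the third expression, contraction bounds the uniform deviation from the expectation by $4X$ in $L^t$. The expectation is at most $\varepsilon/2$, because $\langle v,\zeta_i\rangle$ has mean at most $10^{-3}$ in absolute value and variance proxy $\rho^2/B\le10^{-6}/K^2$. Markov's inequality and (3) now prove (4).

By (4), $\frac1n\sum_{\mathcal H}\zeta_i\zeta_i^\top\preceq I/100$. Applying Fact 1 to any $n-\lfloor\varepsilon n\rfloor$ honest clients gives $\|c-\mu\|\le1/4$. Put $M_1=M_0+\frac{|\mathcal H|}n(\mu-c)(\mu-c)^\top$. Then $M_1\succeq0$, $\operatorname{tr}M_1\le1$, and (4) gives
$$\Big\|\frac1n\sum_{\mathcal H}Z_i-M_1\Big\|\le\frac\varepsilon2. \tag{5}$$
This proves feasibility, with $\alpha=\mathbf 1_{\mathcal H}$.

Now take any solution of (2) and a unit vector $v$ with $V^\top v=0$. Then $v^\top Mv\le1/R\le\varepsilon$, so $\frac1n\sum_i\alpha_iv^\top Z_iv\le2\varepsilon$. Since $\sum_i(1-\alpha_i)\le\varepsilon n$, the last part of (4) gives
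$$\frac1n\sum_{\mathcal H}(1-\alpha_i)\langle v,\bar g_i-c\rangle^2\le5\varepsilon. \tag{6}$$
By (5), (6) and $D_i\succeq0$, we have $\frac1n\sum_{\mathcal H}\alpha_iv^\top Z_iv\ge-5.5\varepsilon$. It follows that
$$\frac1n\sum_{\mathcal B}\alpha_i\langle v,\bar g_i-c\rangle^2\le9\varepsilon .$$

By Cauchy–Schwarz, the Byzantine weight shifts $\langle v,\hat g\rangle$ by at most $3\varepsilon$, and the missing honest weight shifts it by at most $\sqrt5\,\varepsilon$. Finally, $\frac1n\sum_{\mathcal H}(\bar g_i-c)$ is within $\varepsilon/2$ of $\mu-c$. These terms total less than $6\varepsilon$. ∎

### C.3. Honest Clients under All Probes

Condition on first messages for which Lemma 2 holds. Then $c$ and $V$ are fixed, the honest second batches are fresh, and $m_i:=V^\top(\mu_i-c)$ has norm at most $1/2$.

**Lemma 3.** *With probability at least $1-\beta/4$, the following hold simultaneously for all probes of order $j\le K$ stored as in Appendix B.*

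*(a) $\frac1n\sum_{\mathcal H}s_i(\Phi)\le\eta^3/2$.*

*(b) If $2j\le K$, then $\|T_{\mathcal H}(\Phi)-M_\Phi\|\le\varepsilon/4$ for some $M_\Phi\succeq0$ with $\operatorname{tr}M_\Phi\le1$.*

*(c) $\|\frac1n\sum_{\mathcal H}(\mathbb E_\pi\tilde y_i-m_i)\|\le\varepsilon$.*

*Proof.* Write an honest view as $y=m_i+z$. By Lemma 1(b), $\|\langle u,z\rangle\|_{L^{32}}\le\|u\|/2$. For a matrix $A$ with rows $A_a$, Minkowski's inequality gives
$$\|Ay\|_{L^{32}}\le\|Am_i\|+\Big(\sum_a\|\langle A_a,z\rangle\|_{L^{32}}^2\Big)^{1/2}\le\|A\|_F .$$
Applying this to one independent view at a time yields $\|\Phi(Y)\|_{L^{32}}\le\|\Phi\|_F\le R$. Since $\theta=R^2$,
$$\Pr(\|\Phi(Y)\|>\theta)\le R^{-32}\le\eta^3/4,\qquad \|\mathbb E\tilde\Phi(Y)-\Phi\,m_i^{\otimes j}\|\le R^{-30}.$$
The rows of $\Phi$ are orthonormal, so $\|\Phi\,m_i^{\otimes j}\|\le1/2$ and $\|\mathbb E\tilde\Phi(Y)\|\le1$. Independence of $Y$ and $Y'$ shows that
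$$M_\Phi:=\mathbb E\,T_{\mathcal H}(\Phi)=\frac1n\sum_{\mathcal H}\mathbb E\tilde\Phi(Y_i)\,\mathbb E\tilde\Phi(Y_i)^\top$$
is positive semidefinite with trace at most one.

It remains to control deviations. Fix a tree shape and consider, for unit vectors $u$, the functions
$$\mathbf 1\{\|\Phi(Y)\|>\theta\},\qquad \theta^{-2}\langle u,\tilde\Phi(Y)\rangle\langle u,\tilde\Phi(Y')\rangle,\qquad \theta^{-1}\langle u,\tilde\Phi(Y)\rangle .$$
For fixed shuffles, Fact 3 applies with $W=O(KR^6)$ and $D=O(K)$. By Jensen's inequality, averaging over shuffles does not increase the expected uniform deviation. McDiarmid's inequality over clients and a union bound over shapes bound all deviations by $C\sqrt{(R^7+\log(1/\beta))/n}$, with probability at least $1-\beta/4$. By (3) this is at most $\eta^3/4$, which implies (a)–(c). ∎

Condition on this event and on all messages. A flagged client has score at least $\eta/2$, so by (a) each test flags at most $\eta^2n$ honest clients. There are at most $1/\eta$ successful searches. Hence **at most $\eta n$ honest clients are ever deleted**.

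### C.4. Byzantine Clients Are Found

Fix the current active set $\mathcal I$. Let $\nu$ be $1/(\varepsilon n)$ times the sum, over $i\in\mathcal I\cap\mathcal B$, of the law of $(y_i^1,\dots,y_i^K)$ under $\pi$. This measure is exchangeable and has mass at most one. For a probe $\Phi$, define
$$S=\int\tilde\Phi(Y)\tilde\Phi(Y)^\top d\nu,\qquad a(\Phi)=\|S\|\le\theta^2 .$$
We call $a(\Phi)$ the *gain*. We call $\Phi$ *tame* if $\nu(\|\Phi(Y)\|>\theta)\le\theta^{-4}$.

If the test does not succeed, then $\sum_{\mathcal I}s_i(\Phi)\le3\eta n$. Since $3\eta/\varepsilon\le\theta^{-4}$, the probe is then tame. So a probe that is not tame makes the search succeed.

**Lemma 4.** *Let $\Phi$ be tame, with order $j\le K/2$ and gain $a\ge10^4$. At least one of the following holds.*

*(i) A merge produces a probe that is not tame or has gain at least $a^2/100$.*

*(ii) We have $j\ge2$, and there is $\lambda\in[4,\theta]$ such that, with probability at least $2\lambda^{-4}$, a freeze produces a probe that is not tame or has gain at least $\lambda a$.*

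*Proof.* Define
$$E=\tfrac12\int\big(\tilde\Phi(Y)-\tilde\Phi(Y')\big)\big(\tilde\Phi(Y)-\tilde\Phi(Y')\big)^\top d\nu\succeq0 .$$
By exchangeability, $\int\tilde\Phi(Y)\tilde\Phi(Y')^\top d\nu=S-E$. For a unit vector $u$, write $F_u(Y)=\langle u,\tilde\Phi(Y)\rangle$. The tensor $f_u=\Phi^\top u$ has unit norm.

**Case 1: $\|E\|\le a/100$.** We prove (i). Deleted honest clients change $T_{\mathcal H}(\Phi)$ by at most $\eta\theta^2\le\varepsilon/4$. With Lemma 3(b), this gives
$$\hat T=M_\Phi+\varepsilon(S-E)+\Xi,\qquad\|\Xi\|\le\varepsilon. \tag{7}$$
We claim that the row space of $\Pi$ contains a unit vector $u$ with $u^\top Su\ge a/5$. This is immediate if all eigenvectors are kept. Otherwise there are two possibilities.

Suppose the $R$-th eigenvalue of $\hat T$ is at least $\varepsilon a/4$. Taking the trace of (7) on the kept space gives
$$\varepsilon\operatorname{tr}(\Pi S\Pi^\top)\ge R\varepsilon a/4-1-R\varepsilon .$$
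As $R\varepsilon\ge1$, we get $\|\Pi S\Pi^\top\|\ge a/4-2\ge a/5$.

Suppose instead that this eigenvalue is below $\varepsilon a/4$. Decompose a top unit eigenvector of $S$ as $u_1+u_2$, with $u_1$ in the kept space and $u_2$ orthogonal to it. Since $M_\Phi\succeq0$, equation (7) gives
$$u_2^\top Su_2\le a/4+a/100+1\le0.27a .$$
Hence $u_1^\top Su_1\ge(1-\sqrt{0.27})^2a\ge a/5$. Normalizing $u_1$ proves the claim.

For this $u$, we have $\int F_u(Y)F_u(Y')\,d\nu\ge a/5-a/100=0.19a$. By Cauchy–Schwarz,
$$\int F_u(Y)^2F_u(Y')^2\,d\nu\ge0.036a^2 .$$
The unit tensor $f_u\otimes f_u$ lies in the row space of the new probe, and its squared value at $(Y,Y')$ is at least this integrand. The integrand is at most $\theta^4$. If the new probe is tame, its truncation therefore removes at most $1$ from the integral. Its gain is then at least $0.036a^2-1\ge a^2/100$.

**Case 2: $u^\top Eu>a/100$ for some unit $u$.** We prove (ii). Let $Y^{[\ell]}$ be $Y$ with $y^\ell$ replaced by $y^{j+\ell}$.

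For $x\in\{\pm1\}^j$, let $Y_x$ have $y^\ell$ or $y^{j+\ell}$ in slot $\ell$ according to $x_\ell$, and put $\varphi(x)=F_u(Y_x)$. Write $x^{\oplus\ell}$ for $x$ with coordinate $\ell$ flipped. Fourier expansion gives
$$\mathbb E_x\big(\varphi(x)-\varphi(-x)\big)^2=4\sum_{|A|\text{ odd}}\hat\varphi(A)^2\le\sum_\ell\mathbb E_x\big(\varphi(x)-\varphi(x^{\oplus\ell})\big)^2 .$$
Integrating over $\nu$ and using exchangeability,
$$\frac a{50}\le\sum_{\ell=1}^j\int\big(F_u(Y)-F_u(Y^{[\ell]})\big)^2d\nu. \tag{8}$$

Let $v_\ell\in\mathbb R^R$ be the contraction of $f_u$ with all views of $Y$ except $y^\ell$, and set
$$A_\ell=\int\min(\theta^4,\|v_\ell\|^2)\,d\nu .$$
The integrand in (8) is at most $4\theta^2$. It equals $\langle v_\ell,y^\ell-y^{j+\ell}\rangle^2$ unless one of the two tuples is truncated, an event of mass at most $2\theta^{-4}$. Lemma 1(a), concavity of the minimum, and $4\theta^2\le b^2\theta^4$ bound the $\ell$-th integral by $b^2A_\ell+8\theta^{-2}$. Since $8K\theta^{-2}\le1$,
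$$\sum_{\ell=1}^jA_\ell\ge\frac a{100b^2}=2500Ka .$$
If $j=1$, then $A_1\le\|f_u\|^2=1$, which is impossible. So $j\ge2$.

Sort the $A_\ell$ in decreasing order and use $\sum_{m=1}^j1/(2\sqrt{mj})\le1$. For some $m\in[j]$, at least $m$ slots satisfy
$$A_\ell\ge1250\sqrt{j/m}\;a .$$
A freeze picks such a slot with probability at least $m/j$. Fix one, and let $f_\xi$ be the contraction of $f_u$ with $\xi$ in that slot. Its value on the remaining views is $\langle\xi,v_\ell\rangle$, and
$$\int\min\big(\theta^4,\langle\xi,v_\ell\rangle^2\big)d\nu\ \ge\int\min(\theta^4,\|v_\ell\|^2)\,\min\Big(1,\frac{\langle\xi,v_\ell\rangle^2}{\|v_\ell\|^2}\Big)d\nu=:A_\ell\,\chi .$$
Here $\chi\in[0,1]$, and $\mathbb E\chi=\mathbb E\min(1,N^2)>1/2$ for a standard normal $N$. So $\Pr(\chi\ge1/4)\ge1/3$. Also $\mathbb E\|f_\xi\|^2=1$, so $\Pr(\|f_\xi\|^2>6)\le1/6$. With probability at least $1/6$, both $\chi\ge1/4$ and $\|f_\xi\|^2\le6$ hold.

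On that event, $f_\xi$ is nonzero and lies in the row space of the new probe. If the new probe is tame, exchangeability shows that its gain is at least
$$\frac{A_\ell/4-1}6\ge\lambda a,\qquad\text{where }\lambda:=4\sqrt{j/m}\in[4,\theta].$$
The overall probability is at least $m/(6j)\ge2\lambda^{-4}$. ∎

**Lemma 5.** *If $a(I_R)\ge10^4$, a search succeeds with probability at least $\theta^{-12}$.*

*Proof.* Call a probe reached after $s$ merges *on track* if its gain is at least $100^{1+2^s}$. The initial probe is on track. Gains never exceed $\theta^2=R^4<100^K$, so a probe on track has $2^s\le K/2$. Its order is therefore at most $K/2$, and the limit on merges has not been reached.

We show that, from a probe on track with gain $a$, the search succeeds with probability at least $(a/\theta^3)^4$. The length of a search is bounded, so we may use backward induction.

If the current test succeeds, there is nothing to prove. Otherwise the probe is tame and Lemma 4 applies. Set $\lambda=4$ in case (i). In both cases, including the coin toss, with probability at least $\lambda^{-4}$ the next probe is either not tame, or on track with gain at least $\lambda a$. In the first event the search succeeds, and $1\ge(\lambda a/\theta^3)^4$. In the second event the induction hypothesis applies. The success probability is thus at least $\lambda^{-4}(\lambda a/\theta^3)^4=(a/\theta^3)^4$. ∎

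### C.5. Proof for the Main Theorem

The active set takes at most $1+1/\eta\le2/\eta$ values. By Lemma 5, at any value with $a(I_R)\ge10^4$, the algorithm stops with probability at most $\eta\beta/8$. So, except with probability $\beta/4$, the final active set has $a(I_R)<10^4$.

The distance between $\hat y$ and $V^\top(\mu-c)$ is then at most the sum of five terms:

- $\varepsilon\sqrt{a(I_R)}\le100\varepsilon$ from active Byzantine clients, by Cauchy–Schwarz;
- $\eta\theta\le\varepsilon$ from deleted honest clients;
- $\varepsilon$ from Lemma 3(c);
- $\varepsilon/4$, because $\frac1n\sum_{\mathcal H}m_i=\frac{|\mathcal H|}nV^\top(\mu-c)$;
- $\varepsilon$ from estimating the expectation over shuffles.

With Lemma 2, this gives $\|\hat g-\mu\|\le110\varepsilon$. In the original units the error is at most $110\varepsilon\Delta$, and $K\le3\log(1/\varepsilon)$. The exceptional events of Appendix B, Lemma 2, Lemma 3 and the stopping rule have total probability at most $\beta$. This proves Theorem 2. ∎

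**Remark (one message).** The order of the two batches is used only to fix $c$ and $V$ before Lemma 3. If both batches are sent together, include $c$ and $V$ among the parameters in Fact 3, subject to $\|c-\mu\|\le1/4$ and $V^\top V=I$. This adds $d(R+1)$ parameters and changes nothing else. Theorem 2 then holds with the last term of (3) multiplied by $d$.

### C.6. Proof for Corollary 3

Apply Theorem 2 in each round, conditionally on the past. With probability at least $1-\beta$, all $T$ aggregation errors are at most $e$. Smoothness gives
$$\mathcal L(w^{t+1})\le\mathcal L(w^t)-\frac1{2L}\|\nabla\mathcal L(w^t)\|^2+\frac1{2L}\|\hat g^t-\nabla\mathcal L(w^t)\|^2 .$$
Summing over $t$ and using $\mathcal L(w^T)\ge0$ proves the bound. ∎
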